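# Stochastic Optimization Forests Pay Only for Decision-Relevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic optimization forests of Kallus and Mao are known to be asymptotically optimal when their trees are honest and keep splitting on every feature that affects expected costs. That guarantee has no rate and makes no use of the splitting criterion. We prove a rate that comes from the criterion. For strongly convex constrained problems, the regret at almost every regular point is $n^{-2/(2+s)}$ up to logarithms, where $s$ counts only the features that move the *optimal decision* near that point. The distribution of the uncertain variable may depend discontinuously on all $p$ features. Neither honesty nor strict complementarity is needed, and the exponent is optimal. In an example with $s=1$, ignoring the constraints when splitting worsens the rate from $n^{-2/3}$ to $n^{-2/(2+p)}$. For nearly additive decision rules we also give finite-sample bounds logarithmic in $p$ and show that split counts identify the relevant features.

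## 1. Introduction

We study the contextual stochastic optimization (CSO) problem

$$z^*(x)\in\arg\min_{z\in\mathcal Z}f_x(z),\qquad f_x(z)=\mathbb E[c(z;Y)\mid X=x].\tag{1}$$

A decision $z\in\mathcal Z\subset\mathbb R^d$ is chosen after features $X\in[0,1]^p$ are seen and before $Y$ is revealed. From $n$ independent copies of $(X,Y)$ we want a policy $\hat z$ with small regret

$$\mathrm{Reg}(x)=f_x(\hat z(x))-f_x(z^*(x)).$$

A forest policy is built from $T$ trees. Let $R^m(x)$ be the leaf of tree $m$ containing $x$, and let $\hat f_R(z)$ be the sample average of $c(z;Y_i)$ over $X_i\in R$. The policy is

$$\hat z(x)\in\arg\min_{z\in\mathcal Z}\frac1T\sum_{m=1}^T\hat f_{R^m(x)}(z).\tag{2}$$

Kallus and Mao (2023) introduced StochOptForest, which chooses splits by their effect on the optimized cost. Their Theorem 5 shows that $\mathrm{Reg}(x)\to0$ in probability. It assumes that $f_x(z)$ is Lipschitz in $x$, that the trees are balanced and honest, and that every feature affecting $f_x$ is split with probability bounded below. The theorem applies equally to trees that never look at the costs, so it cannot say what is gained by looking at them.

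We show that the gain is in the exponent of the regret. Section 2 specifies the subroutines that Kallus and Mao leave open, keeping their oracle and approximate-risk criteria and their policy (2). Section 3 gives our main theorem, in which the rate depends only on the number of features that locally move $z^*$. It also proves a polynomial separation from forests that ignore the constraints when splitting. Section 4 gives high-dimensional guarantees and a matching lower bound. We discuss related work in Section 5 and conclude in Section 6. The proofs are in the appendices.

### 1.1. Running Examples

In both examples, $S$ is a small set of features and $M(X)$ is a bounded measurable market factor that may involve every feature.

**Example 1 (Newsvendor with a Capacity).** Let $c(z;y)=\sum_l\max\{\alpha(z_l-y_l),\beta(y_l-z_l)\}$ and $\mathcal Z=\{z\ge0:\sum_lz_l\le D\}$. Demands are $Y_l=\mu_l(X_S)+M(X)+\epsilon_l$, with i.i.d. noise independent of $X$. Wherever the capacity binds and all products are stocked,

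$$z^*_l(x)=\mu_l(x_S)+\frac1d\Big(D-\sum_k\mu_k(x_S)\Big).$$

The factor $M$ moves every demand quantile and the shadow price of capacity. It does not move the decision.

**Example 2 (Minimum-Variance Portfolio).** Let $c(z;y)=(y\cdot z_{1:d-1}-z_d)^2$, with $z_{1:d-1}$ in the simplex and $z_d$ in a large interval. If returns have mean $\mu(X_S)$ and covariance $M(X)\Sigma(X_S)$, then $z^*$ depends only on $x_S$.

In both cases, the earlier theorem requires Lipschitz dependence on $x$ and repeated splits on all $p$ features.

## 2. The Forest

### 2.1. Regularity Conditions

We work in the affine hull of $\mathcal Z$, identified with $\mathbb R^d$. Only cost differences matter, so we set $c(z^\circ;\cdot)=0$ at one $z^\circ\in\mathcal Z$. Fix $L,G\ge1$ and let $\mathcal Z^+$ be the set of points within $1/G$ of $\mathcal Z$.

**Assumption 1 (Design and Tails).** The set $\mathcal Z$ is compact, and $X$ has a density $\varphi$ with $1/L\le\varphi\le L$. On $\mathcal Z^+$, the function $c(\cdot;y)$ is $b(y)$-Lipschitz, where $\mathbb E[e^{b(Y)/G}\mid X=x]\le2$ for all $x$.

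**Assumption 2 (Curvature).** The set $\mathcal Z$ is convex, and $c(\cdot;y)$ is convex on $\mathcal Z^+$. For every $x$, the gradient $\nabla f_x$ is $G$-Lipschitz on $\mathcal Z^+$. On the interior of $\mathcal Z$, the Hessian $\nabla^2f_x$ is $G$-Lipschitz and has eigenvalues in $[1/L,L]$.

All these derivatives are in $z$, and we extend the Hessian to $\mathcal Z$ by continuity. Neither assumption asks for continuity in $x$. The cost $c$ itself may be nonsmooth.

### 2.2. Splitting Criteria

Consider splitting a node $R_0$ into $R_1$ and $R_2$, with sample counts $n_0,n_1,n_2$. Let $\hat z_0$ minimize $\hat f_{R_0}$ over $\mathcal Z$. We write the two criteria as gains to be maximized:

$$\Gamma^{\rm oracle}=\sum_{i=1,2}\frac{n_i}{n_0}\Big(\hat f_{R_i}(\hat z_0)-\min_{\mathcal Z}\hat f_{R_i}\Big),\tag{3}$$

$$\Gamma^{\text{apx-risk}}=\sum_{i=1,2}\frac{n_i}{n_0}\max_{v\in\hat V}\Big\{v\cdot(\hat g_0-\hat g_i)-\tfrac12v\cdot\hat Hv\Big\}.\tag{4}$$

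Here $\hat g_i$ is the sample average over $R_i$ of subgradients of $c$ at $\hat z_0$. The space $\hat V$ is orthogonal to the gradients of the constraints active at $\hat z_0$. The Hessian estimate $\hat H$ can be any symmetric matrix with eigenvalues in $[1/G,G]$, so it may be misspecified. Criterion (4) needs only one stochastic optimization per node.

### 2.3. Growing the Trees

Fix a balance level $\omega\in(0,0.2]$, a threshold $t$, and a width $\gamma$ with $1/\gamma\in\mathbb N$. Each tree is grown as follows.

1. Independently of the data, draw one multiset of indices for splitting and one for the averages in (2). Each has size between $n/4$ and $n$ and contains no index more than $\nu$ times. The two may coincide.
2. Start from the grid of cubes of side $\gamma$. If $\gamma=1$, this is the usual root.
3. At a node $R_0$, the candidates are all axis-aligned splits leaving at least $\omega n_0$ points in each child.
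4. If $n_0\ge t$ and some candidate has $n_0\Gamma>t$, make a split of largest gain and recurse. Otherwise stop.

We condition on the multisets throughout. Let $q=p$ if $\gamma<1$, and $q=\min\{p,\lceil\omega^{-1}\log n\rceil\}$ if $\gamma=1$. Define

$$\Lambda=\nu\,(q\log(np)+\log T),\qquad \varepsilon_n(s)=\Big(\frac{t}{n\gamma^p}\Big)^{2/(2+s)}.$$

Subsampling has $\nu=1$. For the bootstrap with polynomially many trees, $\nu=\log n$ is almost surely valid for large $n$, since an index is drawn $k$ or more times with probability at most $1/k!$.

## 3. Rates of Asymptotic Optimality

**Definition 1 (Regular Point).** A point $x\in(0,1)^p$ is *regular*, with decision-relevant set $S$, if the following hold on some neighborhood of $x$:

1. $z^*$ is Lipschitz and depends only on the coordinates in $S$.
2. The set of constraints active at $z^*$ is constant.
3. For each $j\in S$ there is a vector $v_j$ with $v_j\cdot\partial_jz^*\ge1$ almost everywhere.

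We then write $s(x)=|S|$, which may be zero and may vary with $x$.

Condition 3 holds whenever $\partial_jz^*$ is continuous and nonzero at $x$. If $z^*$ is analytic on an open set of full measure and $\mathcal Z$ is a polytope, then almost every point is regular. Indeed, on each component, every partial derivative and every constraint slack vanishes either identically or on a closed null set.

**Theorem 1.** *Fix $p$ and a distribution satisfying Assumption 1. Let $n\to\infty$ with $\gamma\to0$, $t/\Lambda\to\infty$ and $n\gamma^p\ge t$. With probability one:*

*(a) For any splitting criterion, $\mathrm{Reg}(x)\to0$ at almost every $x$, and at every $x$ where $x'\mapsto f_{x'}(z)$ is continuous for each $z$.*

*(b) Suppose also that Assumption 2 holds, $\mathcal Z$ is a polytope, and the criterion is (3) or (4). Then at almost every regular $x$,*

$$\mathrm{Reg}(x)=O\big(\varepsilon_n(s(x))\big).$$

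For example, take

$$t=\log^3n,\qquad\gamma^{-p}\asymp\log n,\qquad\nu\le\log n,\qquad T\le n^{O(1)}.\tag{5}$$

This tuning uses no knowledge of $s(x)$ and gives

$$\mathrm{Reg}(x)=O\Big((\log^4n/n)^{2/(2+s(x))}\Big).$$

Part (a) recovers asymptotic optimality, almost surely and without honesty. Part (b) is the main result. Its constant, and the sample size at which the bound takes hold, may depend on $x$.

Under (5), the starting grid amounts to $O(\log\log n)$ levels, and all later splits are greedy. Some such start is needed, because (4) vanishes for every split when $\hat z_0$ is a vertex.

The proof compares both criteria with the movement of the constrained solutions from parent to child (Lemma 3). This comparison holds for actual splits, whereas the expansion in Kallus and Mao's Theorem 4 is infinitesimal. It is accurate only up to constants, but it needs neither unique multipliers nor strict complementarity. The result also extends to curved constraints.

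**Corollary 1.** *Let $\mathcal Z$ instead be defined by finitely many convex $C^3$ inequalities. Then Theorem 1(b) holds at almost every regular $x$ for which the active constraint gradients at $z^*(x)$ are linearly independent.*

**Revisiting the Running Examples.** Assumption 2 holds in Example 1 with bounded means and Gaussian noise. It holds in Example 2 with Gaussian returns whose means are bounded and whose covariance eigenvalues are bounded away from $0$ and $\infty$. In the regimes described there, $s(x)\le|S|$ at every regular point, however rough $M$ is.

**The Price of Ignoring Constraints.** The next result shows that the rate is due to the criterion.

**Proposition 1.** *Let $p\ge2$, $c(z;y)=\frac12\|z-y\|^2$ and $\mathcal Z=[-1,2]\times[-1,0]$. Let $X$ be uniform and $Y\mid X\sim N\big((X_1,\,1+X_2+\dots+X_p),\,I\big)$. Use (5), drawing all splitting samples from one half of the data and all averaging samples from the other. Fix $x\in(0,1)^p$.*

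*(a) With criterion (3) or (4), $\mathrm{Reg}(x)=O((\log^4n/n)^{2/3})$ almost surely.*

*(b) If the constraints are dropped from (3) but kept in (2), then $\mathrm{Reg}(x)\ge n^{-2/(2+p)}/\log^5n$ with probability tending to one.*

The criterion in (b) is the usual sum-of-squares criterion of regression forests.

## 4. The High-Dimensional Case

We now remove the starting grid and seek bounds that are uniform over distributions. Greedy splitting must then be able to detect the relevant features from the root, which the next condition ensures.

**Assumption 3 (Nearly Additive Decisions).** The set $\mathcal Z$ is a polytope. There are a face $F$, a set $S$ of $s\ge1$ features, and constants $a,A,\rho>0$ such that, with $B=[0,1]^p$:

1. $z^*(B)\subset F$, and every facet not containing $F$ is at distance at least $L\operatorname{diam}z^*(B)+\rho$ from $z^*(B)$.
2. $z^*(x)=\sum_{j\in S}\psi_j(x_j)+u(x_S)$, where $u$ is $a/(20L^3)$-Lipschitz and
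$$a|\theta-\theta'|\le\|\psi_j(\theta)-\psi_j(\theta')\|\le A|\theta-\theta'|.$$

The choice $F=\mathcal Z$ covers interior solutions. Only $z^*$ is restricted. The density, the Hessians and the multipliers may still depend measurably on all $p$ features. Below, $\mathbb P_X$ and $\mathbb E_X$ refer to a fresh query point.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\gamma=1$, and the criterion is (3) or (4). There is $\omega_0>0$ depending only on $(\mathcal Z,L,G,s,a,A,\rho)$, and for each $\omega\le\omega_0$ a constant $C$ depending only on these and $\omega$, with the following property. If $C\Lambda\le t\le n/C$, then with probability at least $1-n^{-2}$:*

*(a) For every $\delta\in(0,1)$,*
$$\mathbb P_X\big(\mathrm{Reg}(X)>C(T/\delta)^C(t/n)^{2/(2+s)}\big)\le\delta.$$

*(b) In any one tree, let $\pi_j$ be the total volume of the nodes split on feature $j$. Then $\sum_{j\notin S}\pi_j\le C$, and $\hat S=\{j:\pi_j\ge\sqrt{\log(n/t)}\}$ equals $S$.*

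*(c) Regrow the forest on the same samples. Split a node, using a candidate on its longest side in $\hat S$, exactly when $n_0\ge t$ and its squared diameter in the coordinates $\hat S$ exceeds $t/n_0$. The new policy satisfies*
$$\mathbb E_X\mathrm{Reg}(X)\le C(t/n)^{2/(2+s)}.$$

With $t\asymp\Lambda$, the dependence on $p$ is logarithmic. A split on an irrelevant feature can have a substantial gain, because it changes how the optimal decisions within a node are weighted. Part (b) shows that an average path nevertheless contains a bounded number of such splits, however deep the tree is.

The exponent in both theorems cannot be improved.

**Theorem 3 (Lower Bound).** *For $1\le s\le p$ there are $\kappa>0$ and a family of distributions, for one cost and one polytope, with the following properties. All members satisfy Assumptions 1–3 with common constants, and every $x\in(0,1)^p$ is regular with $s(x)=s$. For any sequence of learned policies, with probability taken over the data and $X$:*

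*(a) For each $n$, some member has $\mathrm{Reg}(X)\ge\kappa n^{-2/(2+s)}$ with probability at least $2^{-s-2}$.*

*(b) Some fixed member has $\mathrm{Reg}(X)\ge\kappa n^{-2/(2+s)}/\log^4n$ for infinitely many $n$, with probability at least $2^{-s-2}$.*

## 5. Discussion

### 5.1. Comparison to Regression Trees

The closest rate result is that of Xu, Cai and Tan (2026). Under sufficient impurity decrease and further structural conditions, they show that CART with a minimum-gain stopping rule attains near-minimax pointwise rates for sparse regression functions. The observation that this rule stops at the right scale is theirs. They also treat varying Hölder smoothness, which we do not. In our setting the regression function need not be sparse or continuous. Sparsity appears only after a constrained problem is solved, and Proposition 1 shows that regression splits can miss it.

Several of our tools come from this literature. Replacing honesty by concentration over boxes follows Wager and Walther (2015). Geometric decay under sufficient impurity decrease appears in Chi et al. (2022) and Mazumder and Wang (2023). The integration-by-parts step for additive functions adapts an argument of Klusowski and Tian (2024). The tree conditions that we dispense with go back to Wager and Athey (2018) and Athey, Tibshirani and Wager (2019).

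From analysis we borrow the strong differentiation theorem of Jessen, Marcinkiewicz and Zygmund (1935) and the iteration of John and Nirenberg (1961). Theorem 3 is a standard construction in the manner of Stone (1982) and Antos, Györfi and Kohler (2000), included to certify the exponent.

### 5.2. Other Guarantees for CSO

Bertsimas and Kallus (2020) developed weighted sample average policies. Bertsimas and McCord (2019) prove asymptotic optimality for honest forests and finite-sample bounds for nearest neighbors. Wang, Hanasusanto and Ho (2024) treat kernel weights, and Otero and Demeulemeester (2026) treat learned representations. These analyses work by estimating the conditional objective, so their weights must localize the features that affect it. Our rate never requires a comparably accurate estimate of $f_x$.

Ye, Amin and Ozdaglar (2026) study decision-sufficient representations for linear objectives. Also for linear objectives, Hu, Kallus and Mao (2022) show that predicting first can converge faster than an integrated method. Proposition 1 gives a gap in the other direction for a strongly convex problem.

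## 6. Concluding Remarks

Splitting on decision quality removes the features that leave the decision unchanged from the exponent of the regret. Our rates require curvature and a search over all features at each node. They do not cover linear objectives or Kallus and Mao's approximate-solution criterion. We have not determined whether the factor $(T/\delta)^C$ in Theorem 2(a) can be removed without regrowing the forest.

## Appendix A. Supporting Lemmas

For an axis-parallel box $R$, write $|R|$ for its volume, $P(R)$ for its probability, and $n_R$ for its sample count. Let $\mathbb E_R$ denote expectation given $X\in R$, and $\langle\cdot\rangle_R$ the Lebesgue average over $R$. Put $f_R=\mathbb E_Rf_X$. Let $z_R$ and $\hat z_R$ minimize $f_R$ and $\hat f_R$ over $\mathcal Z$. We write $\Pi_V$ for orthogonal projection onto $V$.

The constants $C$, and those hidden in $\lesssim$, never depend on $n,T,t,\gamma$, the tree or the node. In Theorem 2 they also do not depend on $p$. We take $t/\Lambda$, and hence $n$, larger than any such constant that is needed.

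### A.1. Concentration

Call a box *simple* if it restricts at most $q$ coordinates.

**Lemma 1.** *Under Assumption 1 there are constants $C_1,C_2$ and an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which the following hold for each of the $2T$ multisets $I$ and every simple box $R$. If $n|R|<C_1\Lambda$, then $n_R\le C_2\Lambda$. Otherwise, with $\eta_R=C_2\sqrt{\Lambda/(n|R|)}$:*

*(i) $\frac12|I|P(R)\le n_R\le2|I|P(R)$, and $\sup_{\mathcal Z}|\hat f_R-f_R|\le\eta_R$.*

*(ii) Under Assumption 2, every subgradient of $\hat f_R$ at any $z\in\mathcal Z$ is within $\eta_R$ of $\nabla f_R(z)$. In particular, $\hat f_R-f_R$ is $\eta_R$-Lipschitz on $\mathcal Z$.*

*Proof.* Let $D$ range over the functions $1$, $1+b$, and

$$D_{z,z'}(y)=\frac{c(z;y)-c(z';y)}{\|z-z'\|},\qquad z,z'\in\mathcal Z^+,\quad\|z-z'\|\ge1/n.$$

All are bounded by $1+b$, and multiplicities are at most $\nu$. For a fixed set $E$ and fixed $D$, Bernstein's inequality therefore gives, with probability at least $1-2e^{-r}$,

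$$\Big|\sum_{i\in I}1_E(X_i)D(Y_i)-|I|\,\mathbb E[1_E(X)D(Y)]\Big|\lesssim\sqrt{nP(E)\nu r}+\nu r.$$

Apply this to simple boxes with endpoints in $n^{-1}\mathbb Z$ and to differences of two such boxes, with $(z,z')$ in an $n^{-2}$-net of the allowed pairs. There are at most $T(np)^{Cq}$ cases, so $\nu r=C\Lambda$ suffices.

Moving $(z,z')$ to the net changes $D$ by at most $4b/n$. By the case $D=1+b$, this changes the sum and its mean by $O(\Lambda)$. Any simple $R$ lies between grid boxes $R^-\subset R^+$ with $nP(R^+\setminus R^-)\le2qL$. Replacing $R$ by $R^-$ therefore also costs $O(\Lambda)$, again by the case $D=1+b$.

The deviation is thus $O(\sqrt{n|R|\Lambda}+\Lambda)$ for all simple $R$ and all $D$. Taking $D=1$ gives the claims about counts. Dividing by $n_R$ shows that each allowed difference quotient of $\hat f_R-f_R$ is $O(\sqrt{\Lambda/(n|R|)})$. Comparing both $z$ and $z^\circ$ with a point at distance $1/G$ from $\mathcal Z$ proves (i).

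For (ii), let $\hat g$ be a subgradient at $z$ and $v$ a unit vector. Then

$$\hat g\cdot v\le n\big(\hat f_R(z+v/n)-\hat f_R(z)\big)\le\nabla f_R(z)\cdot v+G/n+C\sqrt{\Lambda/(n|R|)}.$$

Maximize over $v$. The Lipschitz claim follows by integrating along segments. ∎

We work on $\mathcal E_n$ from now on. When $\gamma=1$, a node with at least $t$ points has depth at most $\omega^{-1}\log(n/t)$, so it and its possible children are simple. Starting cubes have $n|R|\ge t$, and candidate children of nodes with $n_0\ge t$ have at least $\omega t$ points. Hence all these boxes satisfy

$$n_R\asymp n|R|,\qquad\eta_R^2\lesssim\Lambda/n_R\lesssim\Lambda/t.\tag{6}$$

In particular, each candidate child has at least a constant fraction of its parent's volume and probability. Almost surely, ties come only from repeated indices. Since $t$ is much larger than $\nu$, a median split on any coordinate is a candidate whenever $n_0\ge t$.

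### A.2. What the Criteria Measure

For the rest of this appendix, Assumption 2 holds and $\mathcal Z$ is a polytope. We fix a box $B$ on which $z^*$ is a Lipschitz function of $x_S$ and on which condition 1 of Assumption 3 holds. A small enough box around a regular point has these properties.

Let $V$ be the direction space of $F$, and define

$$\lambda(x)=\nabla f_x(z^*(x)),\qquad W(x)=\varphi(x)\nabla^2f_x(z^*(x)).$$

For $x\in B$, the point $z^*(x)$ is optimal and lies in the relative interior of $F$. So, for $z\in\mathcal Z$ and $z'\in F$,

$$\Pi_V\lambda(x)=0,\qquad\lambda(x)\cdot(z-z')\ge0,\tag{7}$$

$$\tfrac1{2L}\|z-z^*(x)\|^2\le f_x(z)-f_x(z^*(x))-\lambda(x)\cdot(z-z^*(x))\le\tfrac L2\|z-z^*(x)\|^2.\tag{8}$$

For $R\subset B$, let $h(R)$ be its diameter in the coordinates $S$, and put

$$\bar z_R=\langle z^*\rangle_R\in F,\qquad e(R)=\big\|\langle W(z^*-\bar z_R)\rangle_R\big\|,\qquad\Phi(R)=\mathbb E_R\big[f_X(z_R)-f_X(z^*(X))\big].$$

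The quantity $e(R)$ measures how far the density and the Hessians distort the averaging of decisions within $R$.

**Lemma 2.** *Let $R\subset B$ and $h=h(R)$.*

*(i) $\Phi(R)\lesssim h^2$ and $\sup_{x\in R}\|z_R-z^*(x)\|\lesssim h$. The point $z_R$ is at distance at least $\rho$ from every facet not containing $F$, and $\Pi_V\nabla f_R(z_R)=0$.*

*(ii) $\|\Pi_V\nabla f_R(\bar z_R)\|+\|z_R-\bar z_R\|\lesssim e(R)+h^2$.*

*(iii) Whenever Lemma 1(ii) applies, $\|\hat z_R-z_R\|\le2L\eta_R$.*

*Proof.* (i) Compare $z_R$ with any point of $z^*(R)$. By (7) and (8),

$$\tfrac1{2L}\mathbb E_R\|z_R-z^*(X)\|^2\le\Phi(R)\le\tfrac L2(\operatorname{diam}z^*(R))^2.$$

Thus $z_R$ is within $L\operatorname{diam}z^*(R)$ of $z^*(R)$, which gives both distance claims. Small moves from $z_R$ along $V$ are then feasible, so the gradient is orthogonal to $V$.

(ii) Expand $\nabla f_x(\bar z_R)$ about $z^*(x)$ and average. This gives $\|\nabla f_R(\bar z_R)-\mathbb E_R\lambda\|\lesssim e(R)+h^2$, and (7) yields the first bound. The second follows from

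$$0\ge f_R(z_R)-f_R(\bar z_R)\ge(\nabla f_R(\bar z_R)-\mathbb E_R\lambda)\cdot(z_R-\bar z_R)+\tfrac1{2L}\|z_R-\bar z_R\|^2.$$

(iii) We have $\frac1{2L}\|\hat z_R-z_R\|^2\le f_R(\hat z_R)-f_R(z_R)\le\eta_R\|\hat z_R-z_R\|$. ∎

For a candidate split of a node $R_0\subset B$ with $n_0\ge t$, define

$$\Delta=\max_{i=1,2}\|z_{R_i}-z_{R_0}\|,\qquad\Xi=\max_{i=1,2}\|\Pi_V\nabla f_{R_i}(z_{R_0})\|,\qquad\eta=\max_{i=0,1,2}\eta_{R_i}.$$

**Lemma 3.** *For either criterion, $\Xi\lesssim\sqrt\Gamma+\eta$ and $\sqrt\Gamma\lesssim\Delta+\eta$.*

*Proof.* Let $\hat F$ be the smallest face containing $\hat z_0$, so that $\hat V$ is its direction space. By Lemma 2 and (6), $\hat z_0$ is at distance at least $\rho/2$ from every facet not containing $F$. Hence $F\subset\hat F$ and $V\subset\hat V$.

Put $g_i=\nabla f_{R_i}(\hat z_0)$. Optimality of $\hat z_0$ and Lemma 1(ii) give $\|\Pi_{\hat V}g_0\|\le\eta$ and $\|\hat g_i-g_i\|\le\eta$. Balance and the bounds on $\hat H$ give

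$$\Gamma^{\text{apx-risk}}\asymp\max_{i=1,2}\|\Pi_{\hat V}(\hat g_i-\hat g_0)\|^2.\tag{9}$$

*Lower bound.* Let $i$ attain $\Xi$ and put $v=\Pi_Vg_i$, so $\|v\|\ge\Xi-C\eta$. Since $V\subset\hat V$, (9) proves the claim for (4).

For (3), we may assume $\|v\|\ge4\eta$. Gradients are bounded, so $\hat z_0-\alpha v$ is feasible for a small constant $\alpha\le1/L$. This step lowers $\hat f_{R_i}$ by at least

$$\alpha\|v\|^2-\tfrac L2\alpha^2\|v\|^2-\eta\alpha\|v\|\ge\alpha\|v\|^2/4.$$

The other child's contribution to (3) is nonnegative, and the claim follows.

*Upper bound.* Put $\Delta'=\Delta+\eta$. For $i=1,2$, both $z_{R_i}$ and $\hat z_{R_i}$ are within $C\Delta'$ of $\hat z_0$. Transferring the optimality condition at $z_{R_i}$ to $\hat z_0$ gives

$$g_i\cdot(z-\hat z_0)\ge-C\Delta'\qquad\text{for all }z\in\mathcal Z.\tag{10}$$

Now $g_0$ is a convex combination of $g_1,g_2$ with weights bounded below, and $|g_0\cdot(z-\hat z_0)|\lesssim\eta$ on $\hat F$. Together with (10), this gives $|g_i\cdot(z-\hat z_0)|\lesssim\Delta'$ on $\hat F$. There are finitely many faces, so $\hat F$ contains a relative ball of radius bounded below. Therefore

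$$\|\Pi_{\hat V}g_i\|\lesssim\Delta'.\tag{11}$$

By (9), this proves the claim for (4).

For (3), write $\hat z_{R_i}=(1-\alpha)y+\alpha y'$. Here $y\in\hat F$ and $y'$ is in the convex hull of the other vertices; if there are none, take $\alpha=0$. Some affine function vanishes on $\hat F$ and is at least $1$ on those vertices, so $\alpha\lesssim\Delta'$. Thus

$$\hat z_{R_i}-\hat z_0=\alpha(y'-\hat z_0)+w,\qquad w\in\hat V,\quad\|w\|\lesssim\Delta'.$$

By (10) and (11), $g_i\cdot(\hat z_0-\hat z_{R_i})\le C\Delta'^2$. Convexity of $f_{R_i}$ and Lemma 1(ii) now give $\hat f_{R_i}(\hat z_0)-\hat f_{R_i}(\hat z_{R_i})\lesssim\Delta'^2$. ∎

### A.3. From Splits to Regret

Fix $\kappa>0$. Call a node $R_0$ *informative* if $n_0<t$ or some candidate split has $\Xi\ge\kappa h(R_0)$. For a small constant $\kappa'$ chosen below, call a split *useful* if it cuts a side $j\in S$ of length at least $\kappa'h(R_0)$. All other splits are *wasted*. Let $s=|S|$.

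**Lemma 4.** *Consider a path of informative nodes from a starting cube in $B$ to a leaf $R$.*

*(i) Every split on the path has $h(R_0)^2\gtrsim t/n_0$ and $\Delta\gtrsim h(R_0)$.*

*(ii) Every wasted split has $h(R_0)\lesssim e(R_0)+e(R_1)+e(R_2)+h(R_0)^2$.*

*(iii) If the path has $N$ wasted splits, then $h(R)^2+\eta_R^2\le C^{N+1}\varepsilon_n(s)$.*

*Proof.* (i) Write $h=h(R_0)$. Lemma 2(i) gives $\Delta\lesssim h$. By Lemma 3 and the stopping rule,

$$t/n_0<\Gamma\lesssim h^2+\Lambda/n_0.$$

Hence $h^2\gtrsim t/n_0$ and $\eta\lesssim h\sqrt{\Lambda/t}$. The node is informative, so the largest gain satisfies $\sqrt\Gamma\gtrsim h$. The upper bound in Lemma 3 then gives $\Delta\gtrsim h$ for the chosen split.

(ii) Suppose the split cuts side $j$, of length $\ell_j$. Uniform points in $R_i$ and $R_0$ can be coupled to differ only in coordinate $j$. So $\|\bar z_{R_i}-\bar z_{R_0}\|\lesssim\ell_j1\{j\in S\}$. By (i) and Lemma 2(ii),

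$$h\lesssim\Delta\lesssim\ell_j1\{j\in S\}+e(R_0)+e(R_1)+e(R_2)+h^2.$$

Choose $\kappa'$ small enough to absorb the first term when the split is wasted, and with $\kappa'\sqrt s\le1$.

(iii) At the leaf, $h(R)^2+\eta_R^2\lesssim t/n_R$. For $n_R<t$ this follows from (6) and $h(R)^2\le s$. Otherwise it follows from informativeness, Lemma 3 and the stopping rule. It remains to bound $t/n_R$.

If $R$ is a starting cube, then $t/n_R\lesssim t/(n\gamma^p)\le\varepsilon_n(s)$. By (i), this is always the case when $s=0$.

Otherwise let $R_0$ be the parent of $R$, and $h=h(R_0)$. Every split keeps at least a constant fraction $\kappa''$ of the side it cuts. Each side in $S$ has length at least $\kappa'\kappa''h$ just after its last useful split above $R_0$, or at the start if there was none. Each remaining side starts at length $\gamma$. Accounting for the wasted splits and using (i),

$$n_0\asymp n|R_0|\gtrsim(\kappa'')^Nn\gamma^ph^s\gtrsim(\kappa'')^Nn\gamma^p(t/n_0)^{s/2}.$$

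Rearranging gives $t/n_0\le C^{N+1}\varepsilon_n(s)$, and $n_R\ge\omega n_0$. ∎

Regret is linear, not quadratic, in errors that leave the face $F$. The next lemma controls this term. Fix $z_F\in F$. For each vertex $v$ of $\mathcal Z$, put $\lambda_v(x)=\lambda(x)\cdot(v-z_F)\ge0$. With $0/0=0$, define

$$K(x)=\max_v\frac{\lambda_v(x)}{T^{-1}\sum_m\mathbb E_{R^m(x)}\lambda_v}.$$

**Lemma 5.** *If every leaf $R=R^m(x)$ lies in $B$ and has $h(R)^2+\eta_R^2\le\zeta^2$, then $\mathrm{Reg}(x)\lesssim(1+K(x))\zeta^2$. If $B=[0,1]^p$, then $\mathbb E_XK(X)\lesssim1$.*

*Proof.* Let $\bar f$ and $\bar\lambda$ be the averages of $f_R$ and $\mathbb E_R\lambda$ over these leaves. Put $w=\hat z(x)-z^*(x)$. We have $\|\nabla\bar f(z^*(x))-\bar\lambda\|\lesssim\zeta$, and the objective in (2) differs from $\bar f$ by a $\zeta$-Lipschitz function. Hence

$$\bar\lambda\cdot w+\tfrac1{2L}\|w\|^2\lesssim\zeta\|w\|.$$

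Both terms on the left are nonnegative by (7). So $\|w\|\lesssim\zeta$ and $\bar\lambda\cdot w\lesssim\zeta^2$. Writing $\hat z(x)$ as a convex combination of vertices shows that $\lambda(x)\cdot w\le K(x)\,\bar\lambda\cdot w$. Now apply (8).

For the last claim, convexity of $r\mapsto1/r$ gives, almost everywhere,

$$K(x)\le\sum_v\frac1T\sum_m\frac{\lambda_v(x)}{\mathbb E_{R^m(x)}\lambda_v}.$$

Each ratio has mean at most one on every leaf of its tree. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proofs for Section 3

We use the theorem of Jessen, Marcinkiewicz and Zygmund (1935) in the following form. *If $\psi$ is bounded and measurable on $[0,1]^p$, then for almost every $x$,*

$$\sup\big\{\langle|\psi-\psi(x)|\rangle_R:\ R\ni x\text{ an axis-parallel box},\ \operatorname{diam}R\le r\big\}\to0\quad\text{as }r\to0.\tag{12}$$

This follows by applying their differentiation theorem to $|\psi-\beta|$ for each rational $\beta$. It also holds at every continuity point of $\psi$.

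**Proof of Theorem 1.** By Borel–Cantelli, $\mathcal E_n$ holds for all large $n$, almost surely. All nodes have diameter at most $\gamma\sqrt p\to0$.

(a) Take $x$ satisfying (12) for $x'\mapsto f_{x'}(z)$, for all $z$ in a countable dense subset of $\mathcal Z$. The density bounds give $f_R(z)\to f_x(z)$ uniformly over nodes containing $x$. The functions are equi-Lipschitz, so convergence is also uniform in $z$. By Lemma 1(i) and (6), the objective in (2) converges uniformly to $f_x$. Hence $\mathrm{Reg}(x)\to0$.

(b) Take a regular $x$ satisfying (12) for $\varphi$ and the entries of $\lambda$ and $W$. Let $B$ be a small box around $x$. For large $n$, it contains the starting cube of $x$. The estimates below are uniform over all trees and all nodes $R_0\ni x$ with $n_0\ge t$.

If $s(x)=0$, every node is trivially informative and Lemma 4(i) rules out any split. Suppose $s(x)\ge1$, and write $h=h(R_0)$. Since $z^*-\bar z_{R_i}$ has Lebesgue mean zero on $R_i$, every candidate split satisfies

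$$e(R_i)\lesssim h\,\langle\|W-W(x)\|\rangle_{R_0}=o(h),\qquad i=0,1,2.\tag{13}$$

Consider a median split of a longest side $j\in S$, whose length is $\ell_j\ge h/\sqrt s$. The function $v_j\cdot z^*(x')-x'_j$ is nondecreasing in $x'_j$, and the children's centers are $\ell_j/2$ apart. Hence $|v_j\cdot(\bar z_{R_2}-\bar z_{R_1})|\ge\ell_j/2$. So $\|\bar z_{R_i}-\bar z_{R_0}\|\gtrsim h$ for some $i$. Both points lie in $F$, and strong convexity gives

$$\big\|\Pi_V\big(\nabla f_{R_i}(\bar z_{R_0})-\nabla f_{R_i}(\bar z_{R_i})\big)\big\|\gtrsim h.$$

By Lemma 2(ii) and (13), both $\Pi_V\nabla f_{R_i}(\bar z_{R_i})$ and $z_{R_0}-\bar z_{R_0}$ are $o(h)$. Therefore $\Xi\gtrsim h$, and every node containing $x$ is informative. Lemma 4(ii) and (13) then exclude wasted splits for large $n$.

In either case, Lemma 4(iii) applies to every tree with $N=0$. By (12) for $\lambda$, eventually $K(x)\le2$. Lemma 5 completes the proof. ∎

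**Proof of Corollary 1.** Take $x$ as in the previous proof, with active constraints $\chi_1,\dots,\chi_r\le0$. Linear independence gives a local $C^3$ diffeomorphism $\Psi$ with $\Psi(0)=z^*(x)$ and $\chi_k(\Psi(w))=-w_k$. For small $\delta$, it maps the polytope $\mathcal Z'=[0,\delta]^r\times[-\delta,\delta]^{d-r}$ onto a neighborhood of $z^*(x)$ in $\mathcal Z$.

For $x'$ near $x$, the multipliers $\beta_k(x')\ge0$ exist and are bounded. The Lagrangian $\mathcal L=f_{x'}+\sum_k\beta_k\chi_k$ has a bounded Hessian that is at least $I/L$, and its gradient vanishes at $z^*(x')$. Since $f_{x'}\circ\Psi=\mathcal L\circ\Psi+\sum_k\beta_kw_k$,

$$\nabla^2(f_{x'}\circ\Psi)=D\Psi^\top(\nabla^2\mathcal L)D\Psi+O(\delta).$$

For small $\delta$, the transformed objectives are therefore uniformly strongly convex on $\mathcal Z'$, with bounded Lipschitz Hessians.

Any average of the $f_{x'}$ over the starting cube has a minimizer tending to $z^*(x)$, by strong convexity and continuity of $z^*$. The empirical minimizers are within $O(\sqrt{\Lambda/t})$ of these, as in Lemma 2(iii). So, for large $n$, every relevant minimization may be carried out over $\Psi(\mathcal Z')$.

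Gain (3) is unchanged by the transformation. Gain (4) keeps its form, with $D\Psi^\top\hat g_i$ and $D\Psi^\top\hat HD\Psi$ in place of $\hat g_i$ and $\hat H$. Definition 1 and the gradient and Lipschitz estimates of Lemma 1(ii) are preserved up to constants. Lemmas 2–5 use convexity of the sample objectives only through those estimates. The proof of Theorem 1(b) thus applies on $\mathcal Z'$. ∎

**Proof of Proposition 1.** Here $z^*(x)=(x_1,0)$, and $\varphi,\lambda,W$ are continuous. The proof of Theorem 1(b) applies at every interior $x$ with $s(x)=1$. This proves (a).

For (b), Lemma 1(ii) shows that the relevant sample means lie in $[-3p,3p]^2$ for large $n$. The unconstrained criterion is then (3) for that feasible set. For that problem the optimal decision is $\mathbb E[Y\mid X=x]$, and every interior point is regular with $s(x)=p$. By the proof of Theorem 1(b), all leaves containing $x$ have diameter $O(\varepsilon_n(p)^{1/2})$.

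With probability tending to one, the number of observations within this distance of $x$ is

$$O\big(n\varepsilon_n(p)^{p/2}\big)=O\big(n^{2/(2+p)}\log^4n\big).$$

The weights $w_i$ that (2) gives to the observations sum to one, so $\sum_iw_i^2\gtrsim n^{-2/(2+p)}/\log^4n$. Given the trees and all features, $\sum_iw_iY_{i,1}$ is Gaussian with variance $\sum_iw_i^2$. Its projection onto $[-1,2]$ is $\hat z_1(x)$, and $\mathrm{Reg}(x)\ge\frac12(\hat z_1(x)-x_1)^2$. Gaussian anti-concentration proves (b). ∎

### B.2. Proofs for Section 4

**Proof of Theorem 2.** Take $B=[0,1]^p$, and fix data in $\mathcal E_n$.

*Step 1: Every node is informative.* Let $R$ be a node with center $x^\circ$. Put $h=h(R)$ and $\sigma^2=\mathbb E_R\|z_R-z^*(X)\|^2$. Under the uniform law on $R$, the sum $\sum_j\psi_j$ has total variance at least $a^2h^2/12$. Also, $\|u(x)-u(x^\circ)\|\le ah/(40L^3)$ on $R$. The law of $X$ given $R$ is at least $L^{-2}$ times the uniform law, so

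$$\sigma\ge ah/(4L),\qquad\Phi(R)\asymp h^2.\tag{14}$$

Let $\xi(x)=\Pi_V\nabla f_x(z_R)$. By Lemma 2(i) and (7), $\mathbb E_R\xi=0$ and $\|\xi(x)\|\le L\|z_R-z^*(x)\|\lesssim h$. Strong convexity, followed by optimality of $z_R$, gives

$$\sigma^2/L\le\mathbb E_R\big[\nabla f_X(z_R)\cdot(z_R-z^*(X))\big]\le\mathbb E_R\big[\xi(X)\cdot(z^*(x^\circ)-z^*(X))\big].$$

The term $u$ contributes at most $L\sigma\cdot ah/(40L^3)\le\sigma^2/(10L)$ to the right side. Since $\mathbb E_R\xi=0$, the additive terms contribute

$$\sum_{j\in S}\int_{\text{side }j}\psi_j'(\theta)\cdot\mathbb E_R\big[\xi(X)1\{X_j\le\theta\}\big]\,d\theta.$$

This sum must be $\gtrsim h^2$. So some pair $(j,\theta)$ has $\|\mathbb E_R[\xi(X)1\{X_j\le\theta\}]\|\gtrsim h$, and that split has $\Xi\gtrsim h$.

Because $\mathbb E_R\xi=0$ and $\|\xi\|\lesssim h$, both children have conditional probability at least some $\kappa_0>0$. This constant does not depend on $\omega$. If $n_R\ge t$, Lemma 1 shows that both sample fractions are at least $\kappa_0/4$. The split is therefore a candidate for $\omega\le\omega_0:=\min\{0.2,\kappa_0/4\}$.

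*Step 2: Diameters decay geometrically on average.* By strong convexity, Lemma 4(i) and (14), every split made satisfies

$$\Phi(R_0)-\sum_{i=1,2}\frac{P(R_i)}{P(R_0)}\Phi(R_i)\gtrsim\Delta^2\gtrsim\Phi(R_0).\tag{15}$$

Fix one tree, and let $U$ be uniform on the cube. Let $Q_0,\dots,Q_\tau$ be its path from root to leaf. Let $\mathcal G_k$ be generated by the nodes of depth at most $k$ and all Borel subsets of leaves of depth less than $k$. This filtration reveals $U$ after finitely many steps.

For $k\le\tau$, put $h_k=h(Q_k)$ and $e_k=e(Q_k)/h_k$. For $k>\tau$, set both to zero. Iterate (15), then use (14) and the density bounds once to pass to the uniform law. For some constant $\vartheta<1$,

$$\mathbb E[h_l^2\mid\mathcal G_k]\lesssim\vartheta^{2(l-k)}h_k^2,\qquad l\ge k.\tag{16}$$

*Step 3: Few splits are wasted.* Consider the martingales $\mathbb E[W(U)\mid\mathcal G_l]$ and $\mathbb E[z^*(U)\mid\mathcal G_l]$. Let $D_l$ and $D'_l$ be their increments from $l$ to $l+1$. Then $\|D_l'\|\lesssim h_l$. By orthogonality of increments, on $\{k\le\tau\}$,

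$$\langle W(z^*-\bar z_{Q_k})\rangle_{Q_k}=\sum_{l\ge k}\mathbb E[D_lD'_l\mid\mathcal G_k].$$

Apply Cauchy–Schwarz to each term, use (16), and apply Cauchy–Schwarz to the sum. This gives

$$e_k^2\lesssim\sum_{l\ge k}\vartheta^{l-k}\,\mathbb E\big[\|D_l\|_{\rm F}^2\mid\mathcal G_k\big].$$

Since $W$ is bounded, $\sum_{l\ge k}\mathbb E[\|D_l\|_{\rm F}^2\mid\mathcal G_k]\le dL^4$. Summing the last display and using (16) yields

$$\mathbb E\Big[\sum_{l\ge k}(e_l^2+h_l^2)\,\Big|\,\mathcal G_k\Big]\lesssim1.$$

Each child has a constant fraction of its parent's volume. So, by Lemma 4(ii),

$$1\{\text{a wasted split occurs at depth }l\}\lesssim e_l^2+\mathbb E[e_{l+1}^2\mid\mathcal G_l]+h_l^2.$$

There is thus a constant integer $N_0$ such that, from any node, the expected number of further wasted splits is at most $N_0/2$. Let $N$ count the wasted splits on the path of $U$. Apply Markov's inequality afresh after every $N_0$ of them to obtain

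$$\mathbb EN\le N_0/2,\qquad\mathbb P(N\ge kN_0)\le2^{-k}.\tag{17}$$

*Step 4: Conclusions.* For (a), take $k=\lceil\log_2(2LT/\delta)\rceil$. By (17), with $\mathbb P_X$-probability at least $1-\delta/2$, all $T$ paths have fewer than $kN_0$ wasted splits. By Markov's inequality, $K(X)\lesssim1/\delta$ with probability at least $1-\delta/2$. Apply Lemmas 4(iii) and 5.

For (b), note that $\pi_j$ is the expected number of splits on $j$ along the path of $U$. Hence $\sum_{j\notin S}\pi_j\le\mathbb EN\le N_0/2$. With probability at least $1/2$, we have $N<N_0$, and then the leaf has $h^2\lesssim(t/n)^{2/(2+s)}$. Each split keeps a constant fraction of a side, so $\pi_j\gtrsim\log(n/t)$ for every $j\in S$ once $n/t$ is large. Thus $\hat S=S$.

For (c), every split in the regrown trees is useful and has $h(R_0)^2>t/n_0$. Every leaf has $h(R)^2\lesssim t/n_R$. These facts and (6) are all that the proof of Lemma 4(iii) needs, so its conclusion holds with $N=0$. Apply Lemma 5 and average over $X$. ∎

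**Proof of Theorem 3.** Let $c(z;y)=\frac12(z-y)^2$, $\mathcal Z=[-5s,5s]$ and $S=\{1,\dots,s\}$. Let $X$ be uniform and $Y\mid X\sim N(z^*(X),1)$, where

$$z^*(x)=\sum_{j\in S}x_j+\sum_{k\ge0}a_ku_k(x_S),\qquad a_k\ge0,\quad\sum_ka_k\le1.$$

On each dyadic cube $Q\subset[0,1]^s$ of side $2^{-k}$, put $u_k=\pm\operatorname{dist}(\cdot,\partial Q)/20$. The second sum is $1/20$-Lipschitz and bounded by $1/40$. So Assumptions 1–3 hold with $L=a=A=\rho=1$, $F=\mathcal Z$ and $G$ depending only on $s$. Every interior point is regular, since $\partial_jz^*\ge19/20$ for $j\in S$.

Choose all signs independently and uniformly, and suppose $n\le2^{k(2+s)}$. Flipping one sign at level $k$ gives two laws of the data whose Kullback–Leibler divergence is at most $n2^{-ks}4^{-k}/800\le1/800$. By Pinsker's inequality, their total variation distance is at most $1/40$.

With probability $2^{-s}$, the point $X_S$ is at distance at least $2^{-k}/4$ from the boundary of its cube. Condition on such an $X$ and on all signs except that cube's. The two possible values of $z^*(X)$ differ by at least $a_k2^{-k}/40$. Any policy errs by at least half this amount with probability at least $1/4$. Since regret is half the squared error,

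$$\mathbb P\big(\mathrm{Reg}(X)\ge a_k^24^{-k}/12800\big)\ge2^{-s-2}.$$

For (a), take the smallest allowed $k$, set $a_k=1$, and fix signs for which the conditional probability is at least its average.

For (b), take $a_0=0$ and $a_k=1/(2k^2)$, and consider $n=2^{k(2+s)}$. By the reverse Fatou lemma, the displayed event occurs for infinitely many $k$ with probability at least $2^{-s-2}$. By Fubini's theorem, this remains true for some fixed choice of all the signs. ∎
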